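\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Av}{\mathsf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{\textbf{Grid Based Nonlinear Filtering over an Infinite Horizon:}\\
\textbf{Conductance \& Asymptotic Optimality}}
\author{Claude}
\date{Autonomous unpublished manuscript}
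\maketitle

\begin{abstract}
The marginal grid based filter replaces a hidden Markov process by the finite
chain of its cell-to-cell transition probabilities. Kalogerias and Petropulu
proved that it converges to the optimal filter on bounded time intervals, if the
transition kernel is conditionally regular. We remove the regularity condition,
and we determine when the convergence is uniform over all times. For a
stationary, Harris ergodic state, the mean error vanishes uniformly in time, for
all admissible grids and observation models, \textit{if and only if} the kernel
has positive \textit{conductance}. The kernel need not be continuous or have a
density, and Gaussian observations of any signal-to-noise ratio are allowed. If
the conductance is zero, there are coordinates and a Lipschitz observation
function for which the long run error stays bounded away from zero, however fine
the grid. This can happen for a state which is both conditionally regular and
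geometrically ergodic.
\end{abstract}

\noindent\textbf{Keywords.} Nonlinear Filtering, Grid Based Filtering, Marginal
Quantization, Time-Uniform Convergence, Conductance, Filter Stability.

\section{Introduction}

The optimal filter of a hidden Markov process is a recursion on probability
measures, and it can seldom be computed exactly. A simple substitute is obtained
by cutting the state space into cells, recording the probabilities with which the
state moves between them, and running the filter of the finite Markov chain with
these transitions. This is the \textit{marginal filter}. Its transition matrix can
be estimated from one simulated trajectory, so no formula for the dynamics is
needed.

Kalogerias and Petropulu \cite[Lemma 6 and Theorem 4]{KP} showed that the marginal
filter converges to the Minimum Mean Square Error (MMSE) estimator as the grid is
refined, under a hypothesis on the kernel which they call conditional regularity.
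Their theorem concerns a fixed time horizon. A recursive filter, however, is meant
to run indefinitely on one grid. It commits a new error at every step, and it is
driven by observations which its own model did not generate. We ask when one grid
is accurate at \textit{all} times. The results are the following.

\textbf{1)} On bounded time intervals, no condition on the kernel is needed. The
marginal filter converges for every Markov state, in total variation, uniformly
over bounded observation records (Theorem \ref{thm:finite}). This is the
elementary part of the paper.

\textbf{2)} For a stationary, Harris ergodic state with positive conductance, the
mean error tends to zero uniformly over the infinite time axis (Theorem
\ref{thm:main}, our main result). This holds for every bounded measurable
functional of the state, and in total variation if the kernel has a density. It
extends to prediction and to posterior covariances (Corollary \ref{cor:ext}).

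\textbf{3)} Positive conductance is also necessary, if such a guarantee is to hold
for all coordinate systems and observation functions (Theorem \ref{thm:main}). It
cannot be replaced by geometric ergodicity, even together with conditional
regularity (Example \ref{ex:loops}).

\subsection*{Relation to the Literature}

Besides \cite{KP}, the closest finite horizon result is that of Pag\`es and Pham
\cite{PP}, who give error bounds for quantization filters with Lipschitz kernels.
The marginal transition matrix is Ulam's approximation of the kernel, which has
been used for filtering in \cite{LJ}. The strong convergence of Ulam's operators is
classical \cite{Li}, and Theorem \ref{thm:finite} and Lemma \ref{lem:block} are
applications of that idea.

Time-uniform error bounds are known under two-sided mixing conditions on the
kernel \cite{DG,LO}. Kleptsyna and Veretennikov \cite{KV} replace these by local
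mixing and exponential recurrence, for weakly informative observations and
uniformly small relative errors in the model. Recently, Gonz\'alez, Akyildiz,
Crisan and M\'iguez \cite{GACM} have treated kernel errors which are small in total
variation, under contraction conditions. Del Moral and Gerber \cite{DMG} treat
local errors which are small in total variation or in the Kolmogorov norm, under
local minorization and confinement by the likelihood. These works give rates,
which we do not. Their conditions are sufficient ones, and they do not reach a
general measurable kernel, whose total variation distance from its quantization
need not tend to zero at any point (Example \ref{ex:singular}).

Closest in spirit is the approach of Budhiraja and Kushner \cite{BK} and van Handel
\cite{vHavg}. It gives convergence of \textit{time averaged} errors for ergodic
Feller signals, provided that the approximate filters are tight. We borrow from it
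the plan of combining a tightness property with qualitative filter stability, and
we use the stability theorem of \cite{vHstab}. Here the Feller property is dropped,
the error is controlled at each time, and the required form of tightness is proved
(Lemma \ref{lem:escape}). Tools taken from Markov chain theory are credited where
they are used. We know of no earlier necessary and sufficient condition for
time-uniform convergence of the marginal filter.

Section 2 fixes the model and recalls two earlier theorems. Section 3 studies the
quantized kernel. The convergence results are in Section 4, examples in Section 5,
and concluding comments in Section 6. The longer proofs are in the appendices.

\textit{Notation}: For a measure $\nu$, a kernel $K$ and a function $f$, we write
$\nu(f)$ or $\nu f$ for the integral, and $\nu K$, $Kf$ for the usual actions. The
total variation norm is $\|\nu\|\triangleq\sup_{|f|\le1}|\nu(f)|$. For a class $\cH$
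of functions bounded by one, $\|\nu\|_{\cH}\triangleq\sup_{f\in\cH}|\nu(f)|$. For
functions on the state space, $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to
the invariant measure $\pi$, unless stated otherwise. For vectors, $\|\cdot\|_p$ is
the $\ell_p$-norm. Finally, $Y_{s:t}\triangleq(Y_s,\ldots,Y_t)$.

\section{System Model \& Problem Formulation}

\subsection{System Model \& Technical Assumptions}

The state $X_t$ is a Markov chain with kernel $K$ on a standard Borel space $\ZZ$.
Given the state process, the observations $Y_1,Y_2,\ldots$ are independent, and
$Y_t$ has density $g(X_t,\cdot)$ with respect to a $\sigma$-finite measure $\dd y$ on
a standard Borel space. The optimal filter is
$\pi_t\triangleq\PP(X_t\in\cdot\,|\,Y_{1:t})$. The two assumptions below are in force
everywhere, except in Theorem \ref{thm:finite}.

\medskip
\noindent\textbf{Assumption 1: (Ergodicity)} The state is stationary with marginal
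law $\pi$, and
\[
\beta_m(x)\triangleq\|K^m(x,\cdot)-\pi\|\underset{m\to\infty}{\longrightarrow}0,
\qquad\forall x\in\ZZ .
\]

In other words, the chain is aperiodic and positive Harris recurrent. The sequence
$\beta_m(x)$ is nonincreasing, and $\bar\beta_m\triangleq\pi(\beta_m)\to0$. We extend
the state to all $t\in\mathbb{Z}$, and let $\mathscr{F}_s$ be generated by the states
and observations up to time $s$.

\medskip
\noindent\textbf{Assumption 2: (Likelihood Envelopes)} There are measurable functions
$g_-,g_+$ and constants $a\in(0,1]$, $\Gamma\in[1,\infty)$ such that, with
$d\triangleq g_+/g_-$, for all $x$ and $y$,
\[
0<g_-(y)\le g(x,y)\le g_+(y)<\infty,\qquad \int d(y')^a g(x,y')\,\dd y'\le\Gamma .
\]

No smallness of $\Gamma$ is required. The main instance is the \textit{Gaussian
model}. In it, $\ZZ$ is a Borel subset of a compact cube in $\mathbb{R}^M$, and
$g(x,\cdot)$ is the density of $\mathcal{N}(\boldsymbol\mu(x),\mathbf{C}(x))$, where
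$\boldsymbol\mu$ and $\mathbf{C}\succ\mathbf0$ are continuous on the cube. In
\cite{KP}, these coefficients are assumed Lipschitz.

\subsection{Prior Results \& Problem Formulation}

Let $\Pi_n=\{\ZZ_n^i\}_i$ be a finite measurable partition of $\ZZ$, and let
$g_n(x,y)$ be a likelihood which depends on $x$ only through its cell. Ignoring
cells of probability zero, the marginal filter is the recursion
\begin{equation}\label{eq:rec}
\boldsymbol E_t=\boldsymbol\Lambda_t\boldsymbol P\boldsymbol E_{t-1},\qquad
\boldsymbol P(i,j)\triangleq\PP\bigl(X_t\in\ZZ_n^i\,\big|\,X_{t-1}\in\ZZ_n^j\bigr),
\qquad \boldsymbol E_0(i)\triangleq\PP(X_0\in\ZZ_n^i),
\end{equation}
where the diagonal matrix $\boldsymbol\Lambda_t$ lists the values of
$g_n(\cdot,Y_t)$ on the cells. To compare it with $\pi_t$, we spread the weight of
each cell according to the prior, and set
\begin{equation}\label{eq:lift}
\pi_t^n\triangleq\sum_i\frac{\boldsymbol E_t(i)}{\|\boldsymbol E_t\|_1}\,
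\PP\bigl(X_t\in\cdot\,\big|\,X_t\in\ZZ_n^i\bigr).
\end{equation}

In the Gaussian model, the \textit{uniform quantization} cuts the cube into $n^M$
equal cells and takes $g_n(x,y)\triangleq g(\cQ_n(x),y)$, where $\cQ_n(x)$ is the
center of the cell of $x$. The state estimate
$\widehat X_t^n\triangleq\pi_t^n(\cQ_n)$ is then the estimator of
\cite[Theorem 4]{KP}, with time shifted by one. The kernel is \textit{conditionally
regular} of type I if the functions
\begin{equation}\label{eq:CR}
\delta_n^I(x)\triangleq n^M\max_i\bigl|K(x,\ZZ_n^i)-\boldsymbol P(i,j)\bigr|,
\qquad x\in\ZZ_n^j,
\end{equation}
are uniformly integrable under $\pi$ and tend to zero $\pi$-almost everywhere. Type
II is a similar condition on transition densities. Under either one, \cite{KP}
proves that $\widehat X_t^n-\E\{X_t|Y_{1:t}\}\to0$ uniformly over $t\le T$ and over
an event of high probability, for each fixed $T$. Our problem is to decide when the
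error is small for all $t$, with $n$ independent of $t$.

We use one result from the long time theory of filtering.

\begin{thm}\label{thm:vH}\textbf{\textup{(Filter Stability \cite[Sections 1 and 5]{vHstab})}}
Let the state be aperiodic and positive Harris recurrent, and let $g>0$. Run the
exact filtering recursion on the same observations from any two priors. Then the
total variation distance between the two filters tends to zero almost surely,
whatever the true initial law of the state.
\end{thm}

\section{Marginal State Quantizations}

\subsection{Admissible Quantizations \& Consistency on Blocks}

Define the averaging kernel $\Av_n(x,\cdot)\triangleq\pi(\cdot\,|\,\ZZ_n^i)$ for
$x\in\ZZ_n^i$, with $\Av_n(x,\cdot)\triangleq\pi$ on cells of probability zero. On
$L^1(\pi)$, it acts as the conditional expectation given $\Pi_n$.

\begin{defn}\textbf{(Admissibility)} A sequence $(\Pi_n,g_n)_n$ is
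\textit{admissible} if $\|\Av_nf-f\|_1\to0$ for all $f\in L^1(\pi)$, each
$g_n(x,\cdot)$ is a probability density lying between $g_-$ and $g_+$, and
\[
\eta_n\triangleq\iint|g_n(x,y)-g(x,y)|\,\dd y\,\pi(\dd x)\longrightarrow0 .
\]
\end{defn}

\begin{lem}\label{lem:adm}\textbf{\textup{(Uniform Quantizations)}} The Gaussian model
satisfies Assumption 2, and its uniform quantization is admissible for every $\pi$.
\end{lem}
\begin{proof}
By compactness, there is $c>1$ with
$c^{-1}e^{-c\|y\|_2^2}\le g(x,y)\le ce^{-\|y\|_2^2/c}$ for all $x$ in the cube. Take
the lower bound as $g_-$, $g_+\equiv c$ and $a<c^{-2}$. The contractions $\Av_n$
converge to the identity on continuous functions, which are dense in $L^1(\pi)$.
Finally $g_n\to g$ pointwise, so $\eta_n\to0$ by Scheff\'e's Lemma.
\end{proof}

If $g$ is only measurable, one may take $g_n(\cdot,y)=\Av_ng(\cdot,y)$. Then
$\eta_n\to0$ follows from the condition on $\Av_n$ by dominated convergence.

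The quantized kernel is $K_n\triangleq\Av_nK\Av_n$. It preserves $\pi$, the function
$K_nf$ is always constant on cells, and each $K_n(x,\cdot)$ has a bounded density
with respect to $\pi$. Moreover,
\begin{equation}\label{eq:strong}
\|K_nf-Kf\|_1\le\|\Av_nf-f\|_1+\|\Av_nKf-Kf\|_1\longrightarrow0,
\qquad\forall f\in L^1(\pi).
\end{equation}
For a block $y=(y_1,\ldots,y_k)$, define the kernel $R_y\triangleq R_{y_1}\cdots R_{y_k}$,
where $R_{y_i}f\triangleq K(g(\cdot,y_i)f)$. Define $R_y^n$ in the same way from $K_n$
and $g_n$. Then $\int R_y\,\dd y=K^k$ and $\int R^n_y\,\dd y=K_n^k$, and
$y\mapsto R_y1(X_s)$ is the density of $Y_{s+1:s+k}$ given $\mathscr F_s$. Both
filters start from $\pi$, and
\begin{equation}\label{eq:block}
\pi_{s+k}=\frac{\pi_sR_y}{\pi_sR_y1},\qquad
\pi^n_{s+k}=\frac{\pi^n_sR^n_y}{\pi^n_sR^n_y1},\qquad y=Y_{s+1:s+k}.
\end{equation}

We say that $K$ \textit{has a density} if $K(x,\cdot)\ll\pi$ for $\pi$-almost all $x$.
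A density with respect to Lebesgue measure is enough for this. From now on, $\cH$
denotes either a pair $\{1,f\}$ with $f$ measurable and $|f|\le1$ or, if $K$ has a
density, the class of all measurable functions bounded by one.

\begin{lem}\label{lem:block}\textbf{\textup{(Consistency on Blocks)}} For an admissible
quantization and blocks $y$ of length $k$, let
$\Delta_{n,k}(x)\triangleq\int\|\delta_xR^n_y-\delta_xR_y\|_{\cH}\,\dd y$. Then
$\pi(\Delta_{n,k})\to0$ as $n\to\infty$, for every $k$.
\end{lem}
\begin{proof} See Appendix A. \end{proof}

\subsection{Conductance \& Drift}

Lemma \ref{lem:block} says that the quantized model is accurate from all starting
points outside a set of small prior probability. The danger is that, after a long
time, the approximate posterior settles on this very set. The following classical
quantity measures how long the state can stay in a small set.

\begin{defn}\textbf{(Conductance \cite{LS})} Let
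$\ell(\cA)\triangleq\PP(X_1\notin\cA\,|\,X_0\in\cA)$. The \textit{conductance} of $K$ is
\[
\Phi\triangleq\inf\{\ell(\cA):0<\pi(\cA)\le1/2\},
\]
with $\Phi\triangleq1$ if there is no such set.
\end{defn}

The flow between unions of cells is the same under $K_n$ as under $K$, so marginal
quantization cannot create a bottleneck between cells. The next lemma turns this
into a drift inequality. Passing from a spectral inequality to hitting times and
Lyapunov functions is a known idea \cite{CGZ,Kulik,KM}. In the version needed here,
the function $h$ and the set $\cG$ are prescribed, and the constants depend on
neither.

\begin{lem}\label{lem:drift}\textbf{\textup{(Drift Functions with Universal Constants)}}
Let $\Phi>0$. There are $\lambda\in[1/2,1)$ and $b\ge8$, depending only on $\Phi$,
with the following property. For every finite partition $\Pi_n$, every union of
cells $\cG$ with $\pi(\cG)\ge3/4$, and every $h:\ZZ\to[1,\infty)$ with $\|h\|_2\le2$,
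there is a finite function $V\ge h$ such that
\begin{equation}\label{eq:drift}
K_nV\le\lambda V+b\one_{\cG}\quad\text{everywhere},\qquad\pi(V)\le b/4 .
\end{equation}
\end{lem}
\begin{proof} See Appendix B. \end{proof}

\section{Grid Based Approximate Filtering:\\ Finite \& Infinite Horizons}

\subsection{Finite Horizons}

In the first theorem the model may vary in time, as it may in \cite{KP}. The matrix
$\boldsymbol P$ in \eqref{eq:rec} then depends on $t$.

\begin{thm}\label{thm:finite}\textbf{\textup{(The Marginal Filter without Regularity)}}
Let $X_t$ be any Markov chain in a compact cube, with arbitrary initial law and
arbitrary kernels $K_t$. Let the observations follow the Gaussian model, with
continuous coefficients $\boldsymbol\mu_t$ and $\mathbf C_t\succ\mathbf 0$, and use the
uniform quantization. Then, regarding both filters as functions of the observed
values, for all finite $T$ and $c$,
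\[
\max_{t\le T}\ \sup_{\|y_1\|_2,\ldots,\|y_t\|_2\le c}\ \|\pi_t^n-\pi_t\|
\underset{n\to\infty}{\longrightarrow}0 .
\]
\end{thm}
\begin{proof} See Appendix C. \end{proof}

The quantizers $\cQ_n$ converge uniformly to the identity, and the event
$\{\max_{t\le T}\|Y_t\|_2\le c\}$ has probability as close to one as desired. Hence
the conclusion of \cite[Theorem 4]{KP} holds without conditional regularity.

\subsection{The Infinite Horizon}

The optimal filter satisfies $\E\pi_t=\pi$, so it rarely charges a set of small
prior probability. The marginal filter has no such identity. The central step of
the paper is the following substitute.

\begin{lem}\label{lem:escape}\textbf{\textup{(No Escape to Rare Sets)}} Let $\Phi>0$ and
let the quantization be admissible. There is $n_0$ such that
\[
\omega(\delta)\triangleq\sup\bigl\{\E\pi_t^n(v):\ n\ge n_0,\ t\ge0,\
v:\ZZ\to[0,1]\text{ measurable},\ \pi(v)\le\delta\bigr\}
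\underset{\delta\downarrow0}{\longrightarrow}0 .
\]
\end{lem}
\begin{proof} See Appendix D. \end{proof}

The proof compares two parts of the approximate posterior over a long block of
observations. The mass weighted by $V$ decays exponentially under the dynamics, and
the observations cannot compensate for this, because the ratio of any likelihood to
the true one has mean one. The mass on a sublevel set of $V$ explains the
observations almost as well as the true model does. This way of treating the
numerator and denominator of Bayes' formula is familiar from posterior consistency
\cite{Schwartz}. It is the reason why no bound on the signal-to-noise ratio appears.

\begin{thm}\label{thm:main}\textbf{\textup{(Time-Uniform Asymptotic Optimality)}}
Under Assumption 1, the following statements are equivalent.
\begin{itemize}
\item[\textup{(a)}] $\Phi>0$.
\item[\textup{(b)}] For every observation model satisfying Assumption 2, every
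admissible quantization and every bounded measurable $f$,
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\ \sup_{t\ge0}\ \E\bigl|\pi_t^n(f)-\pi_t(f)\bigr|=0 .
\end{equation}
\item[\textup{(c)}] For every Borel injection $\iota:\ZZ\to[0,1]^2$ and every
Lipschitz $\mu:[0,1]^2\to\mathbb R$, if the state $\iota(X_t)$ is observed through
$\mathcal N(\mu(\iota(X_t)),1)$ and uniformly quantized, then
\begin{equation}\label{eq:weak}
\liminf_{n\to\infty}\ \liminf_{T\to\infty}\ \frac1T\sum_{t=1}^T
\E\bigl\|\widehat X_t^n-\E\{\iota(X_t)\,|\,Y_{1:t}\}\bigr\|_1=0 .
\end{equation}
\end{itemize}
If $\Phi>0$ and $K$ has a density, then \eqref{eq:main} improves to
$\sup_{t\ge0}\E\|\pi^n_t-\pi_t\|\to0$. If $\Phi=0$, then $\iota$ and $\mu$ can be
chosen so that the left side of \eqref{eq:weak} is at least $3/8$.
\end{thm}
\begin{proof}
The implication (a)$\Rightarrow$(b) and the total variation statement are proved in
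Appendix E. For (b)$\Rightarrow$(c), recall that $\iota$ is a Borel isomorphism onto
its image, which is a Borel set. So Lemma \ref{lem:adm} applies, and we use
\eqref{eq:main} for the two coordinates of $\iota$, together with
$\|\cQ_n(u)-u\|_1\le1/n$. The last statement, and hence (c)$\Rightarrow$(a), is
proved in Appendix F.
\end{proof}

\begin{rem}
The theorem characterizes the state dynamics for which the marginal filter is
always reliable. When $\Phi=0$, a particular grid and observation model may still
give time-uniform convergence.\hfill$\blacksquare$
\end{rem}

\subsection{Extensions: State Functionals, Prediction \& Covariances}

For stationary, time invariant models, the estimators of \cite[Theorems 5 and 6]{KP}
inherit the uniformity in time.

\begin{cor}\label{cor:ext}\textbf{\textup{(Functionals \& Prediction)}} Consider the
Gaussian model with its uniform quantization, and let $\Phi>0$. Let $\phi$ be
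continuous on the cube, let $\boldsymbol\phi_n$ be the row vector of its values at
the cell centers, and let $\rho\ge0$ be an integer. Then
\[
\sup_{t\ge0}\ \E\left|\frac{\boldsymbol\phi_n\boldsymbol P^\rho\boldsymbol E_t}
{\|\boldsymbol E_t\|_1}-\E\{\phi(X_{t+\rho})\,|\,Y_{1:t}\}\right|
\underset{n\to\infty}{\longrightarrow}0 .
\]
In particular, the state estimate and the posterior covariance matrix converge in
this sense.
\end{cor}
\begin{proof}
The estimator equals $\pi^n_tK_n^\rho(\phi\circ\cQ_n)$, so its error is at most
\[
\sup|\phi\circ\cQ_n-\phi|+\pi_t^n\bigl(|K_n^\rho\phi-K^\rho\phi|\bigr)
+|(\pi^n_t-\pi_t)(K^\rho\phi)| .
\]
These terms vanish in the mean, uniformly in $t$: the first by uniform continuity,
the second by \eqref{eq:strong} and Lemma \ref{lem:escape}, and the third by Theorem
\ref{thm:main}. Covariances are polynomials in first and second moments, which are
bounded.
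\end{proof}

\section{Analytical Examples}

\subsection{Positive Conductance}

A path which starts in $\cA$ and ends outside it must leave $\cA$ at some step. Hence
\begin{equation}\label{eq:mstep}
\PP(X_0\in\cA,\ X_m\notin\cA)\le m\,\pi(\cA)\,\ell(\cA).
\end{equation}
If $\sup_x\beta_m(x)\le1/2$, this gives $\Phi\ge1/(4m)$. Thus Theorem \ref{thm:main}
covers every uniformly ergodic state. If $K^m$ has norm $\gamma<1$ on the mean zero
functions of $L^2(\pi)$, it gives $\Phi\ge(1-\gamma)/(2m)$. This includes states
which are not uniformly ergodic, such as a stable scalar Gaussian autoregression.

\begin{example}\textbf{(Nonlinear Autoregressions)} Let $X_t=F(X_{t-1})+w_t$, where the
$w_t$ are independent copies of a Gaussian variable truncated to
$[-\alpha,\alpha]$. Let $F$ be Borel, with $\sup_{\ZZ}|F|<\alpha$. All transition
densities are bounded below on a common interval around zero, so the chain is
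uniformly ergodic. In the stationary regime, the marginal filter therefore converges
in total variation, uniformly in time. This covers the dynamics simulated in
\cite{KP}, where $F(x)=\tanh(1.3x)$, $\alpha=1$ and $\ZZ=[-2,2]$. For that model,
\cite[Theorem 7]{KP} verifies conditional regularity only up to an error which does
not vanish with the mesh.\hfill$\blacksquare$
\end{example}

\begin{example}\label{ex:singular}\textbf{(A Kernel without a Density)} On $[0,1]$, let
$K(x,\cdot)=\frac12\delta_{2x\bmod1}+\frac12\pi$, with $\pi$ the Lebesgue measure.
Doubling spreads each cell evenly over two cells, so $\delta_n^I\ge n/4$ almost
everywhere for $n\ge2$. As there is no density, both types of conditional
regularity fail. Also, $\|K_n(x,\cdot)-K(x,\cdot)\|\ge1$ for all $x$ and $n$. Yet the
chain is uniformly ergodic, so \eqref{eq:main} holds. It still holds if doubling is
replaced by any Borel map which preserves $\pi$.\hfill$\blacksquare$
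\end{example}

\subsection{Zero Conductance}

For nonreversible chains, geometric ergodicity does not imply a spectral gap in
$L^2$ \cite{Hag,KM}. The next example uses long deterministic excursions, in the
spirit of \cite{Hag}.

\begin{example}\label{ex:loops}\textbf{(Geometric Ergodicity Is Not Enough)} Let
$\ZZ\subset[0,1]^2$ consist of $o=(0,0)$ and the points
\[
z_{j,i}=(u_{j,i},u_{j,i}),\qquad u_{j,i}=1-\frac1{j+i/(j^3+1)},\qquad
j\ge2,\quad1\le i\le j^3 .
\]
From $o$, the chain jumps to $z_{j,1}$ with probability $2^{-j^3}$, and otherwise
stays at $o$. After a jump it visits $z_{j,1},\ldots,z_{j,j^3}$ in order and returns
to $o$. The chain is irreducible and aperiodic, and the return time to $o$ has an
exponential moment. So it is geometrically ergodic \cite[Theorem 15.0.1]{MT}, with
$\pi(z_{j,i})=2^{-j^3}\pi(o)$.

The point $o$ is alone in its cell for $n\ge2$, and $z_{j,i}$ is alone in its cell
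for $n>8j^5$. Hence the functions \eqref{eq:CR} are eventually zero at each state.
They vanish at $o$ and are at most $64j^{10}$ at $z_{j,i}$, which is a
$\pi$-integrable bound. The kernel is thus conditionally regular.

However, the sets $\cU_n=\{z_{j,i}:j\ge n\}$ satisfy $\ell(\cU_n)\le n^{-3}$ and
$0<\pi(\cU_n)\le1/8$, and they are placed in the square as in Step 2 of Appendix F.
By Step 3 there, with the Lipschitz function \eqref{eq:tent}, the left side of
\eqref{eq:weak} is at least $3/8$.\hfill$\blacksquare$
\end{example}

\section{Conclusion}

The convergence of the marginal filter does not depend on regularity of the kernel.
On bounded time intervals it always holds. On the whole time axis, for Harris
ergodic states, it is guaranteed exactly when the conductance is positive. The
infinite horizon result controls the mean error at each time, without a rate. It
assumes a stationary, time invariant model with likelihood envelopes, and we have
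not treated unbounded observation functions or states which are not Harris
recurrent.

\section*{Appendix A: Proof of Lemma \ref{lem:block}}

For $\cH=\{1,f\}$, it suffices to show that $\int\|R^n_yf-R_yf\|_1\,\dd y\to0$
whenever $|f|\le1$. We use induction on $k$, the case $k=0$ being trivial. Write
$y=(y_1,y')$, $u=R_{y'}f$ and $u^n=R^n_{y'}f$. With $g$ and $g_n$ evaluated at $y_1$,
\[
R^n_yf-R_yf=K_n[g_n(u^n-u)]+K_n[(g_n-g)u]+(K_n-K)[gu].
\]
Take $L^1(\pi)$ norms and integrate in $y$. Since $K_n$ is a contraction and
$\int g_n\,\dd y_1=1$, the first term contributes at most $\int\|u^n-u\|_1\,\dd y'$,
which vanishes by induction. The second contributes at most $\eta_n$, because
$\int|u|\,\dd y'\le1$ pointwise. The third vanishes by \eqref{eq:strong} and
dominated convergence, with the integrable bound $2\|gu\|_1$.

Now let $K$ have a density $\kappa(x,x')$ with respect to $\pi$. The density
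$\kappa_n$ of $K_n$ is the average of $\kappa$ over products of cells. These averages
are contractions of $L^1(\pi\otimes\pi)$ and converge to the identity on product
functions, so $\kappa_n\to\kappa$ in that space. The number $\pi(\Delta_{n,k})$ is at
most the total variation distance between the laws of $(X_{0:k},Y_{1:k})$ in the two
models. Exchange one factor of the joint density at a time. As both kernels
preserve $\pi$, this distance is at most
$k(\|\kappa_n-\kappa\|_{L^1(\pi\otimes\pi)}+\eta_n)\to0$.\hfill$\blacksquare$

\section*{Appendix B: Proof of Lemma \ref{lem:drift}}

Put $\gamma\triangleq\sqrt{1-\Phi^2}$. We first recall Cheeger's inequality \cite{LS}
in the form
\begin{equation}\label{eq:cheeger}
\langle u,Ku\rangle\le\gamma\|u\|_2^2,\qquad
\text{if } 0\le u\in L^2(\pi)\text{ and }\pi(u>0)\le1/2 .
\end{equation}
Reversibility is not needed. By stationarity, the flows into and out of a set are
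equal. Integrating over the level sets $\{u^2>s\}$ and then applying the
Cauchy--Schwarz inequality, we get
\[
2\Phi\|u\|_2^2\le\E|u(X_0)^2-u(X_1)^2|
\le2\bigl(\|u\|_2^4-\langle u,Ku\rangle^2\bigr)^{1/2},
\]
which gives \eqref{eq:cheeger}. If $u$ is constant on cells, then
$\langle u,K_nu\rangle=\langle u,Ku\rangle$.

Let $\lambda\triangleq(1+\gamma)/2$, $c_0\triangleq2/(\lambda-\gamma)$ and
$b\triangleq4(2+c_0)$. Define
\[
u_0\triangleq0,\qquad u_{j+1}\triangleq\lambda^{-1}\bigl(K_n(h+u_j)-b\one_{\cG}\bigr)_+ .
\]
These functions are finite, constant on cells, and nondecreasing in $j$. We claim
that $\|u_j\|_2\le c_0$ for all $j$. If this holds for $j$, Markov's inequality gives
\[
\pi(u_{j+1}>0)\le\pi(\cG^c)+\pi\bigl(K_n(h+u_j)>b\bigr)\le\frac14+\frac{2+c_0}{b}=\frac12 .
\]
Multiply the inequality $\lambda u_{j+1}\le K_n(h+u_{j+1})$ by $u_{j+1}$ and integrate.
By \eqref{eq:cheeger},
$\lambda\|u_{j+1}\|_2^2\le2\|u_{j+1}\|_2+\gamma\|u_{j+1}\|_2^2$, and the claim follows.

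Let $u\triangleq\lim_ju_j$, so that $\|u\|_2\le c_0$. By monotone convergence,
$\lambda u=(K_n(h+u)-b\one_\cG)_+$. This is finite everywhere, since $K_n(x,\cdot)$
has a bounded density. Thus $V\triangleq h+u$ satisfies
$K_nV\le\lambda u+b\one_\cG\le\lambda V+b\one_\cG$ and
$\pi(V)\le2+c_0=b/4$.\hfill$\blacksquare$

\section*{Appendix C: Proof of Theorem \ref{thm:finite}}

Let $m_t$ be the law of $X_t$, and let $\Av_{n,t}$ be conditional expectation given
$\Pi_n$ under $m_t$. As in Lemma \ref{lem:adm}, $\Av_{n,t}$ converges strongly to the
identity on $L^1(m_t)$. Define the contraction $\mathsf T_t:L^1(m_{t-1})\to L^1(m_t)$ by
$(p\,m_{t-1})K_t=(\mathsf T_tp)\,m_t$. Let $g^{(t)}$ be the likelihood at time $t$. The
unnormalized densities of $\pi_t$ and $\pi_t^n$ with respect to $m_t$ satisfy
$p_0=p_0^n=1$ and
\[
p_t=g^{(t)}(\cdot,y_t)\,\mathsf T_tp_{t-1},\qquad
p^n_t=g^{(t)}(\cQ_n(\cdot),y_t)\,\Av_{n,t}\mathsf T_tp^n_{t-1}.
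\]
Consequently, with norms taken in the appropriate spaces $L^1(m_t)$ and
$L^1(m_{t-1})$,
\begin{align*}
\|p^n_t-p_t\|_1\le{}&\sup g^{(t)}\cdot\bigl(\|p^n_{t-1}-p_{t-1}\|_1
+\|(\Av_{n,t}-I)\mathsf T_tp_{t-1}\|_1\bigr)\\
&+\sup_x\bigl|g^{(t)}(\cQ_n(x),y_t)-g^{(t)}(x,y_t)\bigr|\,\|p_{t-1}\|_1 .
\end{align*}
The function $p_{t-1}$ depends continuously in $L^1$ on the observed values. So
$\mathsf T_tp_{t-1}$ ranges over a compact set when these are bounded by $c$, and
strongly convergent contractions converge uniformly on compact sets. The last term
vanishes uniformly, by uniform continuity. By induction, $\|p_t^n-p_t\|_1\to0$
uniformly over the observed values in question. There $\|p_t\|_1$ is bounded away
from zero, and $\|\pi^n_t-\pi_t\|\le2\|p^n_t-p_t\|_1/\|p_t\|_1$.\hfill$\blacksquare$

\section*{Appendix D: Proof of Lemma \ref{lem:escape}}

\textbf{1. Constants.} Take $\lambda$ and $b$ from Lemma \ref{lem:drift}, put
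$B\triangleq b/(1-\lambda)$, and fix $r\in(\lambda^{a/2},1)$. Choose
$\epsilon\in(0,1/8]$ such that
\[
\lambda^{a/2}+\sqrt{10\Gamma\epsilon}<r,\qquad r^{1-\epsilon}\Gamma^\epsilon<1 .
\]
Next choose $m$ with $\bar\beta_m\le\epsilon^2$ and $4B\lambda^m\le\epsilon$. Then choose
$k>3m$ so large that, with $\theta\triangleq a/(2k)$,
\begin{equation}\label{eq:k}
8^\theta\lambda^{a/2}\Gamma^{3m/(2k)}+\sqrt{10\Gamma\epsilon}\le r .
\end{equation}
In this appendix, $y$ is a block of length $l\triangleq k-3m$. Define
\[
e_j(x)\triangleq\int\bigl|K_n^jR^n_y1(x)-\pi R_y1\bigr|\,\dd y\le2,\qquad
\cG\triangleq\Bigl\{\max_{m\le j\le2m}e_j\le\epsilon\Bigr\}.
\]
The set $\cG$ is a union of cells. Integrating out $j$ observations shows that
$e_j\le\Delta_{n,j+l}+\beta_j$. Therefore
$\max_{m\le j\le 2m}e_j\le\beta_m+\sum_{j=m}^{2m}\Delta_{n,j+l}$. By Lemma
\ref{lem:block} and Markov's inequality, there is $n_0$ such that $\pi(\cG)\ge3/4$
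for $n\ge n_0$.

Now fix $n\ge n_0$, $\delta>0$ and $v:\ZZ\to[0,1]$ with $\pi(v)\le\delta$. None of the
constants above depends on these choices. The function
$h\triangleq1+v/\sqrt\delta$ has $\|h\|_2\le2$. Let $V$ be given by Lemma
\ref{lem:drift}, and set
\[
\cS\triangleq\{V\le4B\},\qquad W_t\triangleq\frac{\pi^n_t(V)}{\pi^n_t(\cS)} .
\]
Since $\pi_t^n(v)\le\sqrt\delta\,W_t$, our goal is a tail bound for $W_t$ which does not
depend on $n$, $t$, $\delta$ or $v$.

\medskip
\noindent\textbf{2. Crude bounds.} Iterating \eqref{eq:drift} and applying Markov's
inequality gives
\begin{equation}\label{eq:iter}
K_n^jV\le\lambda^jV+B,\qquad K_n^j\one_\cS\ge\frac34-\frac{\lambda^jV}{4B}.
\end{equation}
For a set of times $I$, let $D_I\triangleq\prod_{t\in I}d(Y_t)\ge1$. Consider a ratio
$\nu R^n_{Y_{s+1:t}}f_1/\nu R^n_{Y_{s+1:t}}f_2$ with $f_1,f_2\ge0$. Deleting the
likelihood factors at the times in $I$, from both numerator and denominator,
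changes it by a factor of at most $D_I$. By conditional independence of the
observations and Jensen's inequality,
\begin{equation}\label{eq:mom}
\E\{D_I^{2\theta}\,|\,\mathscr F_s\}\le\Gamma^{|I|/k},\qquad I\subseteq(s,s+k].
\end{equation}
We have $\pi(V)\le B/4$, hence $\pi(\cS)\ge1/2$. As $\pi K_n=\pi$, it follows that
$\pi_t^n(\cS)>0$ and
\begin{equation}\label{eq:start}
W_t\le BD_{(0,t]},\qquad\forall t\ge0 .
\end{equation}

Fix $s\ge0$ and condition on $\mathscr F_s$. Write $\nu\triangleq\pi^n_s$,
$\bar\nu\triangleq\nu(\cdot\,|\,\cS)$ and $D\triangleq D_{(s,s+k]}$. By \eqref{eq:block},
$W_{s+k}\le D\,\nu K_n^kV/\nu K_n^k\one_\cS$. If $\lambda^k\nu(V)\le B$, then
\eqref{eq:iter} gives
\begin{equation}\label{eq:case1}
W_{s+k}\le4BD .
\end{equation}
If $\lambda^k\nu(V)>B$, then $\nu K_n^kV\le2\lambda^k\nu(V)$. Since $4\lambda^k\le1$,
\eqref{eq:iter} also gives $K_n^k\one_\cS\ge1/2$ on $\cS$. Hence
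\begin{equation}\label{eq:case2}
W_{s+k}\le4\lambda^kDW_s\le DW_s .
\end{equation}

\medskip
\noindent\textbf{3. Contraction.} Suppose that $\lambda^k\nu(V)>B$ and
$\beta_m(X_s)\le\epsilon$. We show that
\begin{equation}\label{eq:contr}
\E\{W_{s+k}^\theta\,|\,\mathscr F_s\}\le rW_s^\theta .
\end{equation}
This time we keep the likelihood factors of the middle block
$Y'\triangleq Y_{s+2m+1:s+2m+l}$, and delete those at the set $I$ of the other $3m$
times in $(s,s+k]$. Define
\[
p(y)\triangleq\nu K_n^{2m}R^n_yK_n^mV,\qquad
q(y)\triangleq\bar\nu K_n^{2m}R^n_yK_n^m\one_\cS,\qquad
z(y)\triangleq K^{2m}R_y1(X_s).
\]
Then $z>0$ is the true density of $Y'$ given $\mathscr F_s$, and
\begin{equation}\label{eq:pq}
W_{s+k}\le\frac{D_I\,p(Y')}{\nu(\cS)\,q(Y')},\qquad
\E\left\{\left.\frac{p(Y')}{z(Y')}\,\right|\mathscr F_s\right\}
=\nu K_n^kV\le2\lambda^k\nu(V).
\end{equation}
We compare $q$ with $z$ in three steps. First,
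$\int|z(y)-\pi R_y1|\,\dd y\le\beta_{2m}(X_s)\le\epsilon$.

Second, let $\xi_j$ be an auxiliary Markov chain with kernel $K_n$ and initial law
$\bar\nu$, with probability $\mathsf P$ and expectation $\mathsf E$. Let $\tau\ge0$ be
its hitting time of $\cG$. Since $V\ge1$, and $K_nV\le\lambda V$ outside $\cG$,
\[
\mathsf P(\tau>m)\le\mathsf E\{V(\xi_m)\one_{\{\tau\ge m\}}\}
\le\lambda^m\bar\nu(V)\le4B\lambda^m\le\epsilon .
\]
The strong Markov property at $\tau'\triangleq\min\{\tau,m\}$ and the definition of
$\cG$ give
\[
\int\bigl|\bar\nu K_n^{2m}R^n_y1-\pi R_y1\bigr|\,\dd y
\le\mathsf E\,e_{2m-\tau'}(\xi_{\tau'})\le\epsilon+2\mathsf P(\tau>m)\le3\epsilon .
\]

Third, \eqref{eq:iter} implies $1-2K_n^m\one_\cS\le\lambda^mV/B$, so
\[
\int\bigl(\bar\nu K_n^{2m}R^n_y1-2q(y)\bigr)_+\dd y
\le\frac{\lambda^m}{B}\,\bar\nu K_n^{2m+l}V\le5\lambda^m\le\epsilon .
\]

Together, these give $\int(z-2q)_+\,\dd y\le5\epsilon$. Where $q<z/4$ we have
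$z\le2(z-2q)$, and so
\[
\PP\bigl(q(Y')<z(Y')/4\,\big|\,\mathscr F_s\bigr)\le10\epsilon .
\]
On this event we use \eqref{eq:case2}. By the Cauchy--Schwarz inequality and
\eqref{eq:mom}, it contributes at most $\sqrt{10\Gamma\epsilon}\,W_s^\theta$ to the left
side of \eqref{eq:contr}. On its complement we use \eqref{eq:pq}. By the
Cauchy--Schwarz inequality, \eqref{eq:mom}, and Jensen's inequality with
$2\theta\le1$, the contribution is at most
\[
\Bigl(\frac4{\nu(\cS)}\Bigr)^{\theta}\,\Gamma^{3m/(2k)}\bigl(2\lambda^k\nu(V)\bigr)^\theta
=8^\theta\lambda^{a/2}\Gamma^{3m/(2k)}\,W_s^\theta .
\]
Now \eqref{eq:contr} follows from \eqref{eq:k}.

\medskip
\noindent\textbf{4. Tightness at every time.} Let $\varrho(x)\triangleq r$ if
$\beta_m(x)\le\epsilon$, and $\varrho(x)\triangleq\Gamma$ otherwise. Put
$C\triangleq4B\Gamma$. By \eqref{eq:mom}, \eqref{eq:case1}, \eqref{eq:case2} and
\eqref{eq:contr}, in all cases
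\begin{equation}\label{eq:rdrift}
\E\{W^\theta_{s+k}\,|\,\mathscr F_s\}\le\varrho(X_s)W_s^\theta+C .
\end{equation}
Since $\pi(\beta_m>\epsilon)\le\epsilon$, we have
$\pi(\log\varrho)\le\log(r^{1-\epsilon}\Gamma^\epsilon)$. Fix
$\bar r\in(r^{1-\epsilon}\Gamma^\epsilon,1)$ and let
\[
\Xi_t\triangleq\sup_{j\ge0}\ \bar r^{\,-j}\prod_{i=1}^j\varrho(X_{t-ik}).
\]
By Assumption 1, the state sampled every $k$ steps is ergodic. So $\Xi_t<\infty$
almost surely, by Birkhoff's Theorem. The law of $\Xi_t$ does not depend on $t$, $n$,
$\delta$ or $v$.

Given $t$, write $t=s_0+Jk$ with $0\le s_0<k$, and put $s_j\triangleq s_0+jk$. Define
\[
\chi_0\triangleq\frac{W_{s_0}^\theta}{C},\qquad
\chi_{j+1}\triangleq\frac{W_{s_{j+1}}^\theta}{\varrho(X_{s_j})W_{s_j}^\theta+C}.
\]
We have $\E\chi_0\le1$ by \eqref{eq:mom} and \eqref{eq:start}, and
$\E\{\chi_{j+1}|\mathscr F_{s_j}\}\le1$ by \eqref{eq:rdrift}. Hence each product
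$\chi_i\cdots\chi_J$ has mean at most one. Unrolling the definitions,
\[
W_t^\theta=C\sum_{i=0}^J\chi_i\cdots\chi_J\prod_{j=i}^{J-1}\varrho(X_{s_j})
\le\Xi_t\cdot C\sum_{i=0}^J\bar r^{\,J-i}\chi_i\cdots\chi_J .
\]
It follows that, for every $c>0$,
\[
\PP(W_t^\theta>c^2)\le\PP(\Xi_0>c)+\frac{C}{(1-\bar r)c}.
\]
This is the required tail bound. Finally,
$\E\pi_t^n(v)\le\delta^{1/4}+\PP(W_t>\delta^{-1/4})$, which tends to zero as
$\delta\downarrow0$, uniformly in $n\ge n_0$, $t$ and $v$.\hfill$\blacksquare$

\section*{Appendix E: Proof of Theorem \ref{thm:main}, Sufficiency}

Let $\Phi>0$. We show that $\sup_t\E\|\pi_t^n-\pi_t\|_\cH\to0$ for both choices of
$\cH$. Here $y$ is a block of arbitrary length $k$. Put
$\zeta(y)\triangleq\pi R_y1$ and $\bar\pi_y\triangleq\pi R_y/\zeta(y)$. We compare both
filters at time $s+k$ with $\bar\pi_{Y_{s+1:s+k}}$, the exact filter restarted from
$\pi$ at time $s$.

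\medskip
\noindent\textbf{1. The optimal filter.} Define
\[
\alpha_k\triangleq\iint\bigl\|\delta_xR_y-R_y1(x)\,\bar\pi_y\bigr\|\,\dd y\,\pi(\dd x).
\]
The inner integral is the mean distance, given $X_0=x$, between the exact filters
whose priors for $X_1$ are $K(x,\cdot)$ and $\pi$. By Theorem \ref{thm:vH} and bounded
convergence, $\alpha_k\to0$. The law of $X_{s+k}$ given $X_s$ and $Y_{1:s+k}$ is
$\delta_{X_s}R_y/R_y1(X_s)$ at $y=Y_{s+1:s+k}$. So the tower property and Jensen's
inequality give
\begin{equation}\label{eq:true}
\E\|\pi_{s+k}-\bar\pi_{Y_{s+1:s+k}}\|\le\alpha_k,\qquad\forall s\ge0 .
\end{equation}

\medskip
\noindent\textbf{2. Likelihood ratios.} Let $L(x,y)\triangleq R_y1(x)/\zeta(y)$. This is
the density of the law $\mathsf P$ of $(X_0,Y_{1:k})$ with respect to the product
$\mathsf Q$ of its two marginals. With $D_I$ as in Appendix D, put
\[
\psi(c)\triangleq\inf_{m\ge1}\bigl\{2\bar\beta_m+\PP(D_{(0,m]}>c/2)\bigr\},
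\]
which tends to zero as $c\to\infty$. We claim that, for all $k$,
\begin{equation}\label{eq:LR}
\mathsf P(L>c)\le\psi(c),\qquad\mathsf Q(L<1/c)\le\psi(c).
\end{equation}
Fix $m$. If $k>m$, let $L'\triangleq K^mR_{y'}1(x)/\pi R_{y'}1$ with $y'=y_{m+1:k}$.
Otherwise let $L'\triangleq1$. Then $L'$ is the density of $\mathsf P$ with respect to
$\mathsf Q$ when the first $m$ observations are omitted, and
$\int|L'-1|\,\dd\mathsf Q\le\bar\beta_m$. Thus $\mathsf P(L'>2)$ and
$\mathsf Q(L'<1/2)$ are at most $2\bar\beta_m$. Also, $L/L'$ and $L'/L$ are at most
$\prod_{t\le\min\{k,m\}}d(y_t)$. Since $y$ has the law of $Y_{1:k}$ under both
measures, \eqref{eq:LR} follows.

\medskip
\noindent\textbf{3. The marginal filter.} Fix $c,c'>0$ and define two functions with
values in $[0,1]$,
\begin{align*}
v_1(x)&\triangleq\frac12\int\bigl\|\delta_xR^n_y-R^n_y1(x)\,\bar\pi_y\bigr\|_\cH\,\dd y,\\
v_2(x)&\triangleq\int\one_{\{R^n_y1(x)<\zeta(y)/(2c')\}}\,\zeta(y)\,\dd y .
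\end{align*}
If $R^n_y1(x)<\zeta(y)/(2c')$, then either $L(x,y)<1/c'$ or
$\zeta(y)\le2c'|R^n_y1(x)-R_y1(x)|$. Since $1\in\cH$, we obtain
\begin{equation}\label{eq:v}
\pi(v_1)\le\alpha_k/2+\pi(\Delta_{n,k}),\qquad
\pi(v_2)\le\psi(c')+2c'\pi(\Delta_{n,k}).
\end{equation}
For a probability measure $\nu$, let
$\mathcal E(\nu,y)\triangleq\|\nu R^n_y/\nu R^n_y1-\bar\pi_y\|_\cH\le2$. Consider the
blocks $y$ for which $\nu\{x:R^n_y1(x)<\zeta(y)/(2c')\}>1/2$. By Markov's inequality,
they have mass at most $2\nu(v_2)$ under $\zeta(y)\,\dd y$. For all other blocks,
$\nu R^n_y1\ge\zeta(y)/(4c')$. Therefore
\[
\int\mathcal E(\nu,y)\,\zeta(y)\,\dd y\le4\nu(v_2)+8c'\nu(v_1).
\]
The measure $\pi_s^n$ is $\mathscr F_s$-measurable, and $Y_{s+1:s+k}$ has density
$L(X_s,y)\zeta(y)$ given $\mathscr F_s$. Splitting according to whether $L>c$, and
using \eqref{eq:block} and \eqref{eq:LR}, we get
\begin{equation}\label{eq:approx}
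\E\|\pi^n_{s+k}-\bar\pi_{Y_{s+1:s+k}}\|_\cH
\le2\psi(c)+4c\,\E\pi_s^n(v_2)+8cc'\,\E\pi^n_s(v_1).
\end{equation}

\medskip
\noindent\textbf{4. Passing to the limit.} For each fixed $t$, \eqref{eq:block} gives
$\E\|\pi^n_t-\pi_t\|_\cH\le2\pi(\Delta_{n,t})\to0$. This handles the times $t<k$. For
$t\ge k$, combine \eqref{eq:true}, \eqref{eq:v} and \eqref{eq:approx} with Lemmata
\ref{lem:block} and \ref{lem:escape}. The result is
\[
\limsup_{n\to\infty}\ \sup_{t\ge0}\ \E\|\pi^n_t-\pi_t\|_\cH
\le\alpha_k+2\psi(c)+4c\,\omega\Bigl(\psi(c')+\frac1{c'}\Bigr)
+8cc'\,\omega\Bigl(\alpha_k+\frac1k\Bigr).
\]
The functions $\psi$ and $\omega$ do not depend on $k$, $c$ or $c'$. Let first
$k\to\infty$, then $c'\to\infty$, and then $c\to\infty$.\hfill$\blacksquare$

\section*{Appendix F: Proof of Theorem \ref{thm:main}, Necessity}

Let $\Phi=0$. We place a rare and almost invariant set in one cell, where it fits
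the observations slightly better than the cells which carry most of the prior mass.

\medskip
\noindent\textbf{1. Nested traps.} If $0<\pi(\cA)\le1/2$, then \eqref{eq:mstep} gives
$m\pi(\cA)\ell(\cA)\ge\pi(\cA)/2-\bar\beta_m$. So $\ell(\cA)\le1/(4m)$ forces
$\pi(\cA)\le4\bar\beta_m$. We can therefore choose sets $\cA_j$, $j\ge2$, with
$0<\pi(\cA_j)\le8^{-j}$ and $\ell(\cA_j)\le8^{-j}$. Let $\cU_n$ be
$\bigcup_{j\ge n}\cA_j$ with the null set $\limsup_j\cA_j$ removed. Then
$\cU_n\downarrow\emptyset$. Moreover,
$\pi(\cU_n)\ell(\cU_n)\le\sum_{j\ge n}\pi(\cA_j)\ell(\cA_j)
\le\pi(\cU_n)\sum_{j\ge n}8^{-j}$. Hence
\begin{equation}\label{eq:traps}
0<\pi(\cU_n)\le1/8,\qquad\ell(\cU_n)\le n^{-3},\qquad\forall n\ge2 .
\end{equation}

\medskip
\noindent\textbf{2. Coordinates.} Take any Borel injection $\sigma:\ZZ\to(0,1)$. Set
$\iota(x)\triangleq(\sigma(x),0)$ for $x\notin\cU_2$, and
\[
\iota(x)\triangleq(u,u),\qquad u=1-\frac1{j+\sigma(x)},\qquad
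\text{for }x\in\cU_j\setminus\cU_{j+1}.
\]
This is a Borel injection. For $n\ge2$, the $n\times n$ grid has three properties.
The states outside $\cU_2$ lie on the bottom edge, in cells with centers at height
$1/(2n)$. The states in $\cU_2$ lie above height $1/2$, in cells with centers at
height at least $1/2$. The top right cell contains exactly the states in $\cU_n$.

\medskip
\noindent\textbf{3. The filter is trapped.} We use only \eqref{eq:traps} and these three
properties. Let
\begin{equation}\label{eq:tent}
\mu(u_1,u_2)\triangleq\max\bigl\{0,\min\{u_2,\,1/2-u_2\}\bigr\}.
\end{equation}
This function vanishes at every state. So the $Y_t$ are independent standard
Gaussian variables, independent of the state, and the second coordinate of the MMSE
estimate is at most $\pi(\cU_2)\le1/8$. At the centers of the bottom cells, $\mu$
equals $\kappa\triangleq1/(2n)$. At the centers of all other occupied cells, it is
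zero.

Let $p_t$ and $q_t$ be the masses which the marginal filter gives to the bottom
cells at time $t$, before and after using $Y_t$. With
$G_t\triangleq\exp(\kappa Y_t-\kappa^2/2)$, we have $q_t=p_tG_t/(1-p_t+p_tG_t)$. This is
concave in $G_t$, which has mean one and is independent of $p_t$. Hence
$\E q_t\le\E p_t$.

The likelihood of $Y_{1:T}$ under the quantized model, divided by the true
likelihood, is $\prod_{t\le T}(1-p_t+p_tG_t)$. It is at least the contribution of the
path which stays in the top right cell. Thus
\begin{equation}\label{eq:stay}
\prod_{t=1}^T(1-p_t+p_tG_t)\ge\pi(\cU_n)(1-n^{-3})^T\ge\pi(\cU_n)\,e^{-2T/n^3}.
\end{equation}
Given the past, the mean of $-\log(1-p_t+p_tG_t)$ is the relative entropy of
$\mathcal N(0,1)$ with respect to $(1-p_t)\mathcal N(0,1)+p_t\mathcal N(\kappa,1)$.
These two laws differ on the set $(\kappa/2,\infty)$ by
$p_t\PP(|Y_1|\le\kappa/2)\ge p_t\kappa/3$. By Pinsker's inequality, the relative
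entropy is at least $2(p_t\kappa/3)^2=p_t^2/(18n^2)$. Taking logarithms and
expectations in \eqref{eq:stay}, we obtain
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E p_t^2\le\frac{36}n,\qquad\text{and so}\qquad
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E q_t\le\frac6{\sqrt n}.
\]
The second coordinate of $\widehat X^n_t$ is at least $(1-q_t)/2$. Therefore
\[
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T
\E\bigl\|\widehat X_t^n-\E\{\iota(X_t)\,|\,Y_{1:t}\}\bigr\|_1
\ge\frac38-\frac3{\sqrt n},\qquad\forall n\ge2,
\]
which completes the proof.\hfill$\blacksquare$

\end{document}
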